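# Multiplication Forces Structure in Arithmetic Circuits of Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic circuits that share a vtree can be multiplied efficiently. We prove converses of this fact. Take a class of distributions over $n$ binary variables that is closed under multiplication, and suppose that each member has a decomposable circuit of size $s$. These circuits may be unrelated, non-deterministic, and accurate only up to a fixed ratio. If the members are positive pairwise Markov networks, then one deterministic circuit on one vtree represents all of them exactly, in size quasi-polynomial in $s$. If the class is instead invariant under renaming values, the same holds for factors of any arity, in size $O(ns^{15})$. We also characterize, up to a quasi-polynomial, the smallest deterministic and decomposable circuit of every individual positive pairwise network, with no assumption on its graph or parameters. All results are unconditional.

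## 1 Introduction

Arithmetic circuits (ACs) support exact inference in many models whose treewidth is too large for classical algorithms [Darwiche, 2003]. Incremental inference, structure learning and bottom-up compilation also require that circuits be multiplied, usually many times in a row.

Shen, Choi and Darwiche [2016] showed that multiplication is NP-hard for decomposable and deterministic ACs, but takes polytime for Probabilistic Sentential Decision Diagrams (PSDDs) [Kisa et al., 2014] that share a vtree. They used this operator to compile Markov networks. In their experiments, the resulting PSDDs were often about as small as circuits compiled with no vtree.

Their work leaves open whether this structure is necessary. A family of distributions might remain small under repeated multiplication for some other reason, with each product using its own decompositions and latent variables. It also leaves open how much a vtree costs when compiling a given network.

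We answer both questions for broad classes of models.

- **Pairwise networks.** Closure under multiplication alone forces determinism and a common vtree, at quasi-polynomial cost. For a single positive pairwise network, a deterministic and decomposable AC of size $s$ can always be replaced by one that follows a vtree and has size $s^{O(\log^2 n)}$. The only structure such circuits can exploit, up to this overhead, is conditioning on a few signed counts of variables.
- **Factors of any arity.** For classes that are invariant under renaming values, the cost is polynomial. One width parameter governs the size of all decomposable circuits for the class, and a near-optimal circuit can be found efficiently.
- **Conditioning.** For positive classes that are closed under multiplication and conditioning, small circuits force small treewidth, and hence small PSDDs.

Section 2 defines the circuits and classes we study. Sections 3 to 5 present the three converses. Section 6 derives a compilation algorithm, and Section 7 shows what fails when assumptions are dropped. Section 8 discusses earlier work and Section 9 concludes. All proofs appear in the Appendix.

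## 2 Representing Classes of Distributions Using Arithmetic Circuits

Let $\mathbf X=\{X_1,\dots,X_n\}$ be binary variables, with $n\ge2$. A *factor* is a non-negative, non-zero function on $\{0,1\}^n$. It is *positive* if it has no zeros. We identify proportional factors, so a factor stands for a distribution. We write $\log$ for $\log_2$.

An AC is a rooted DAG of $+$-nodes and $*$-nodes whose leaves are indicators $\lambda_x$ or non-negative parameters. Its *size* is its number of nodes and edges. The *scope* of a node is the set of variables with an indicator at or below it. An AC is:

- *decomposable* if the children of each $*$-node have disjoint scopes;
- *deterministic* if each $+$-node has at most one non-zero input under every instantiation;
- *smooth* if the root has scope $\mathbf X$ and the children of each $+$-node have equal scopes.

We take all ACs to be smooth, with two children per $*$-node. Enforcing this costs a factor $O(n)$.

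**Definition 1 (Structured AC)** *A vtree is a full binary tree whose leaves are the variables. A vtree node $v$ has variables $\mathbf X_v$ and defines the cut $(\mathbf X_v,\mathbf X\setminus\mathbf X_v)$. An AC is structured by the vtree iff, whenever both children of a $*$-node have non-empty scopes, these scopes are $\mathbf X_{v^l}$ and $\mathbf X_{v^r}$ for the children $v^l,v^r$ of some vtree node.*

PSDDs are deterministic and structured. Our hypothesis asks for neither property.

**Definition 2 (Closed and Bounded Classes)** *A closed class $\mathcal C$ is a non-empty set of factors with a common support $\Omega$, such that $f,g\in\mathcal C$ implies $fg\in\mathcal C$. It is $s$-bounded iff there is a finite $K$ such that each $f\in\mathcal C$, suitably scaled, has a decomposable circuit $\mathcal{AC}$ of size at most $s$ with*
$$\mathcal{AC}(\mathbf x)\le f(\mathbf x)\le K\cdot\mathcal{AC}(\mathbf x)\quad\text{for all }\mathbf x.$$

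The ratio $K$ may depend arbitrarily on $n$ and on the class. Every log-linear model is a closed class, whether or not its parameters are tied. So is the set of powers of one factor.

**Definition 3 (Template)** *A template for $\mathcal C$ is a single deterministic and structured AC that represents each member of $\mathcal C$ exactly, under some positive setting of its parameters.*

In a template, an instantiation selects the same parameters for every member, and its value is their product. Two members are therefore multiplied in linear time, by multiplying corresponding parameters. Marginals and MAP also take linear time. A class with a template of size $s$ is clearly $s$-bounded. Our subject is the reverse implication.

## 3 Multiplying Pairwise Networks

A *pairwise network* is a positive factor of the form
$$f(\mathbf x)=\exp\Big(\sum_i\beta_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big).$$
Given a cut $(\mathbf A,\mathbf B)$, the terms that cross it sum to $\mathbf a^\top J\mathbf b$, where $J$ now denotes the $\mathbf A\times\mathbf B$ block of couplings.

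**Definition 4 (Counter Width)** *A counter is a linear function with coefficients in $\{-1,0,1\}$. A cut is separated by $d$ counters iff*
$$\mathbf a^\top J\mathbf b=\sum_{j=1}^d c_j\,\ell_j,$$
*where each $c_j$ is a counter on one side and $\ell_j$ is a real linear function on the other side. The counter width of a network is the least $d$ for which some vtree has every cut separated by $d$ counters. For a class of networks, the vtree and counters must be common to all members.*

Once the counter values are known, the two sides of the cut are independent. If each counter must be a single variable, we obtain maximum matching width, which is within a constant factor of treewidth [Vatshelle, 2012]. General counters also capture exchangeability. For example, a complete graph with equal couplings has counter width $1$.

**Theorem 1** *Let $f$ be a pairwise network of counter width $d$. Every deterministic and decomposable AC for $f$ has size at least $2^d$. Moreover, $f$ has a deterministic and structured AC of size $O(n)\cdot2^{O(d\log^2n)}$. Hence, a deterministic and decomposable AC of size $s$ implies a deterministic and structured one of size $s^{O(\log^2n)}$.*

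The theorem covers every choice of couplings, including tied couplings and accidental numerical relations. A compiler that chooses its decompositions dynamically can thus gain at most a quasi-polynomial over the best fixed vtree. Section 7 shows that factors over three variables already allow an exponential gain.

Closure under multiplication lets us drop both determinism and exactness from the hypothesis.

**Theorem 2** *A closed, $s$-bounded class of pairwise networks has counter width $O(\log^2s)$. It therefore has a template of size $2^{O(\log^2s\,\log^2n)}$.*

In particular, suppose that $f,f^2,f^3,\dots$ all have sum-product networks of a common polynomial size. Then $f$ has a deterministic and structured circuit of quasi-polynomial size.

## 4 Multiplying Factors of Any Arity

For general factors, we assume that the class does not depend on how values are named. In this section, instantiations are added modulo $2$.

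**Definition 5 (Flip Invariance)** *A closed class $\mathcal C$ with support $\Omega$ is flip-invariant iff, for all $f\in\mathcal C$ and $\mathbf y,\mathbf z\in\Omega$, the factor $\mathbf x\mapsto f(\mathbf x+\mathbf y+\mathbf z)$ is in $\mathcal C$.*

For positive factors, this says that one may exchange the two values of any variable. In general, it implies that $\Omega$ is an affine space. After renaming values, we take $\Omega$ to be a linear subspace of $\mathbb F_2^n$.

Each member has a unique Fourier expansion on $\Omega$,
$$\ln f(\mathbf x)=\sum_\phi\theta_\phi(-1)^{\phi(\mathbf x)},\tag{1}$$
where $\phi$ ranges over the linear forms on $\Omega$. The *features* of $\mathcal C$ are the non-zero forms that have a non-zero coefficient in some member.

**Definition 6 (Parity Width)** *Let $\mathcal S$ be a set of linear forms on $\Omega$. View each variable $X_i$ as the form $\mathbf x\mapsto x_i$, and let $E$ be the disjoint union of $\mathbf X$ and $\mathcal S$. Writing $\langle\cdot\rangle$ for linear span, define*
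$$\rho(Y)=\dim\big(\langle Y\rangle\cap\langle E\setminus Y\rangle\big),\qquad c(\mathbf A)=\min\{\rho(Y):Y\subseteq E,\ Y\cap\mathbf X=\mathbf A\}.$$
*The parity width of $(\Omega,\mathcal S)$ is the minimum over vtrees of $\max_vc(\mathbf X_v)$.*

Informally, each feature is assigned to one side of the cut, and $c$ counts the parity bits that the sides must then share. The prefix parities $X_1+\dots+X_i$ have parity width $1$, although their interaction graph is complete.

**Theorem 3** *Let $\mathcal C$ be a closed, flip-invariant class whose support and features have parity width $w$. Then $\mathcal C$ has a template of size $O(n8^w)$. If $\mathcal C$ is $s$-bounded, then $s\ge(4/3)^{w/2}$. Hence, an $s$-bounded class of this kind has a template of size $O(ns^{15})$.*

For these classes, latent variables, dynamic decompositions, parameter-specific circuits and bounded-ratio approximation together save at most a polynomial in worst-case size.

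## 5 Conditioning and Summing-Out Variables

We regard the result of conditioning on a variable, or of summing it out, as a factor over $\mathbf X$ that ignores this variable. The *interaction graph* of a positive class joins $X_i$ and $X_j$ iff some member $f$ has a monomial containing both in the multilinear expansion of $\ln f$.

**Theorem 4** *Let $\mathcal C$ be a closed, $s$-bounded class of positive factors that is also closed under conditioning. Its interaction graph has treewidth at most $15\log s$, and its members have PSDDs of size $s^{O(1)}$ on a common vtree. If $\mathcal C$ is also closed under summing-out, then all members factorize over one partition of $\mathbf X$ into blocks of at most $1+15\log s$ variables.*

Shen et al. [2016] proved that summing-out can make a PSDD exponentially larger. Theorem 4 gives a related obstruction for all decomposable circuits. A positive class that stays small under all three operations consists of products of small independent tables.

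## 6 Compiling Models into Near-Optimal Circuits

The template of Theorem 3 can be found without being given a vtree.

**Theorem 5** *Given a basis of $\Omega$ and a list $\mathcal S$ of non-zero forms with parity width $w$, one can construct a template for all factors (1) with features in $\mathcal S$ in time $2^{O(w)}\,\mathrm{poly}(n,|\mathcal S|)$. For every coefficient vector $\theta$ outside finitely many hyperplanes, each deterministic and decomposable AC for the corresponding factor has size at least $(4/3)^{w/2}$.*

For almost every $\theta$, compilation thus takes time polynomial in the input size and the size of the smallest deterministic and decomposable AC.

For pairwise networks on a graph of treewidth $t$, the proof of Theorem 4 shows that $w\ge t/3$. The lower bounds in Theorems 3 and 5 are then at least $(4/3)^{t/6}$, whatever the degrees of the graph. The treewidth guarantee for PSDDs [Shen et al., 2016, Theorem 6] is therefore optimal, up to a polynomial, on every graph.

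## 7 Dropping the Assumptions

**Theorem 6** *The following exist for arbitrarily large $n$.*

*(a) A positive network with factors over three variables, all of whose powers have deterministic and decomposable ACs of size $O(n)$, but whose structured ACs have size $2^{\Omega(\sqrt n)}$.*

*(b) A set of positive factors, closed under flips and conditioning, in which every product of $k$ members has a deterministic and decomposable AC of size $O(n^22^k)$, but some member needs structured ACs of size $2^{\Omega(\sqrt n)}$.*

*(c) A pairwise network whose powers have a template of size $O(n^3)$, but whose PSDDs have at least $2^{n-1}$ nodes on every vtree.*

By (a), some assumption beyond closure is needed at arity three. By (b), the size bound must hold across repeated products: a constant-factor growth per multiplication already permits classes with no good vtree. By (c), the structured circuits in Theorems 1 and 2 cannot in general be PSDDs.

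## 8 Related Work

Structured decomposability is due to Pipatsrisawat and Darwiche [2008]. After Shen et al. [2016], sufficient conditions for multiplication were extended to compatible circuits [Vergari et al., 2021], support-compatible circuits [Wang et al., 2024] and circuits that can be restructured [Zhang et al., 2025]. The accompanying hardness results concern worst-case inputs, and do not constrain a class that happens to have small products. Known separations exhibit particular functions for which a vtree is costly [Pipatsrisawat and Darwiche, 2010; *A Tractable Circuit Zoo*, 2027], or for which determinism is costly even approximately [Leland and Choi, 2025]. Theorem 6(a) uses the familiar device of selecting between two incompatible structures; see, for example, Zhao et al. [2026]. We know of no earlier result that derives a vtree and determinism from closure under multiplication.

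The necessity of treewidth has been studied under complexity assumptions [Chandrasekaran et al., 2008; Kwisthout et al., 2010]. Unconditional bounds are known for monotone CNFs of bounded arity and degree [Amarilli et al., 2020] and for Tseitin formulas of bounded degree [de Colnet and Mengel, 2021]. They are also known for circuits that take weights as symbolic inputs [Korhonen, 2021; Komarath et al., 2022]. Our circuits may be tailored to the numerical parameters, and our models may be dense.

Several of our tools are classical. Exchanging parts of parse trees underlies the lower bounds of Jerrum and Snir [1982] and Bova et al. [2016]. We extract counters by the dissociated-set argument of Tao and Vu [2009]. The greedy step in Theorem 2 is of the kind used for point–hyperplane incidences [Apfelbaum and Sharir, 2007]. The template in Theorem 3 adapts tree realizations of linear codes [Forney, 2001; Kashyap, 2009]. Counting is a known source of tractability [Niepert and Van den Broeck, 2014], and Theorem 1 supplies a converse for pairwise networks.

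## 9 Conclusion

We showed that staying small under repeated multiplication forces determinism and a common vtree for pairwise networks, for flip-invariant classes, and for positive classes closed under conditioning. We also characterized the deterministic circuit size of every pairwise network up to a quasi-polynomial. It remains open whether the overhead in Theorems 1 and 2 can be made polynomial. Our results do not address negative parameters or approximation in total variation.

## A Proofs

A *square* for a cut $(\mathbf A,\mathbf B)$ consists of four instantiations $\mathbf{ab},\mathbf{a'b'},\mathbf{ab'},\mathbf{a'b}$ in the support $\Omega$, not necessarily distinct. Define
$$\Delta_f=\ln\frac{f(\mathbf{ab})\,f(\mathbf{a'b'})}{f(\mathbf{ab'})\,f(\mathbf{a'b})}.$$
The square is *flat* for $f$ if $\Delta_f=0$. Note that $\Delta_{fg}=\Delta_f+\Delta_g$. For a pairwise network, $\Delta_f=(\mathbf a-\mathbf a')^\top J(\mathbf b-\mathbf b')$.

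**Lemma 1**

*(a) Let $\mathcal C$ be closed and $s$-bounded. There are a member $f$ and a vtree with the following properties. Every square that is flat for $f$ is flat for all of $\mathcal C$. Each cut of the vtree has a set $Z\subseteq\Omega$, with $|Z|\ge|\Omega|/s$, such that*
$$\mathbf{ab},\mathbf{a'b'}\in Z\quad\Longrightarrow\quad\mathbf{ab'},\mathbf{a'b}\in\Omega\ \text{ and }\ \Delta_f\le0.\tag{2}$$
*In particular, every square contained in $Z$ is flat for all of $\mathcal C$.*

*(b) Let $f$ have support $\Omega$ and a deterministic, decomposable AC of size $s$. There is a vtree each of whose cuts has a product set $Z=P\times Q\subseteq\Omega$, with $|Z|\ge|\Omega|/s$, all of whose squares are flat for $f$.*

**Proof** (a) Let $L=K2^s$. There are finitely many squares over all cuts. For each square that is not flat for all members, choose a member for which it is not flat. Call the chosen members $f_1,\dots,f_N$, and put $f=\prod_jf_j^{m^j}$ for a positive integer $m$. If $N=0$, take any member as $f$.

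On each of these squares, $\Delta_f$ is a non-zero polynomial in $m$ with no constant term. For large $m$, every square is therefore either flat for all members or has $|\Delta_f|>2\ln L$.

Take a circuit of size at most $s$ with $\mathcal{AC}\le f\le K\cdot\mathcal{AC}$, and replace nodes of empty scope by their values. A *parse tree* starts at the root and keeps one child of each $+$-node and both children of each $*$-node. Its *weight* is the product of its parameters.

By smoothness and decomposability, the indicators of a parse tree specify one instantiation, and its non-empty scopes are the sets $\mathbf X_v$ of a vtree. The value $\mathcal{AC}(\mathbf x)$ is the total weight of the parse trees for $\mathbf x$. A node of non-empty scope occurs at most once in a parse tree. A parse tree is thus determined by its set of edges, so there are at most $2^s$ of them.

Every parse tree for $\mathbf x$ has weight at most $f(\mathbf x)$. For each $\mathbf x\in\Omega$, fix one parse tree $t_{\mathbf x}$ of weight at least $f(\mathbf x)/L$. For a node $g$, let $Z_g=\{\mathbf x\in\Omega:g\in t_{\mathbf x}\}$.

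There are at most $s$ nodes, so the sets $Z_g$ with fewer than $|\Omega|/s$ elements do not cover $\Omega$. Choose $\mathbf x$ outside all of them, and take the vtree of $t_{\mathbf x}$. Each of its cuts $(\mathbf A,\mathbf B)$ has a node $g$ of scope $\mathbf A$ with $|Z_g|\ge|\Omega|/s$. Put $Z=Z_g$.

Given $\mathbf{ab},\mathbf{a'b'}\in Z$, exchange the parts of their parse trees below $g$. This yields parse trees for $\mathbf{a'b}$ and $\mathbf{ab'}$ and preserves the product of the two weights. Hence
$$f(\mathbf{ab'})f(\mathbf{a'b})\ge f(\mathbf{ab})f(\mathbf{a'b'})/L^2>0.$$
So $\Delta_f\le2\ln L$, and the choice of $f$ gives (2). If all four corners lie in $Z$, applying (2) to both diagonals gives $\Delta_f=0$.

(b) Each $\mathbf x\in\Omega$ now has a unique parse tree of positive weight, and this weight is $f(\mathbf x)$. Choose the vtree and sets as above. The exchanged trees have positive weight and contain $g$, so $\mathbf{ab'},\mathbf{a'b}\in Z_g$. Thus $Z_g$ is a product set. Preservation of the product of weights gives $\Delta_f=0$. $\square$

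**Lemma 2** *Let $P\subseteq\{0,1\}^{\mathbf A}$ and $Q\subseteq\{0,1\}^{\mathbf B}$ have densities $\alpha,\alpha'>0$. There are at most $\log(1/(\alpha\alpha'))$ counters that separate the cut in every pairwise network for which all squares of $P\times Q$ are flat.*

**Proof** Let $U$ and $W$ be the real spans of $P-P$ and $Q-Q$. Flatness gives $\mathbf p^\top J\mathbf q=0$ for all $\mathbf p\in U$ and $\mathbf q\in W$.

Let $\pi$ be the quotient map $\mathbb R^{\mathbf A}\to\mathbb R^{\mathbf A}/U$, and let $\mathbf e_i$ be the unit vectors. Choose a maximal $D\subseteq\mathbf A$ such that the vectors $\pi(\mathbf e_j)$, $j\in D$, have distinct subset sums. The map $\pi$ is constant on $P$. Once the variables outside $D$ are fixed, at most one instantiation of $D$ therefore gives an element of $P$. Hence $|D|\le\log(1/\alpha)$.

For $i\notin D$, two distinct subsets of $D\cup\{i\}$ have equal sums, and exactly one of them contains $i$. So for every $i\in\mathbf A$ we can write
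$$\pi(\mathbf e_i)=\sum_{j\in D}\epsilon_{ji}\,\pi(\mathbf e_j),\qquad\epsilon_{ji}\in\{-1,0,1\}.$$
Define the counters $c_j(\mathbf a)=\sum_i\epsilon_{ji}a_i$. The vector $\bar{\mathbf a}=\mathbf a-\sum_{j\in D}c_j(\mathbf a)\mathbf e_j$ lies in $U$ and depends linearly on $\mathbf a$.

In the same way, we obtain at most $\log(1/\alpha')$ counters $c'_k$ with $\bar{\mathbf b}=\mathbf b-\sum_kc'_k(\mathbf b)\mathbf e_k\in W$. Since $\bar{\mathbf a}^\top J\bar{\mathbf b}=0$,
$$\mathbf a^\top J\mathbf b=\sum_jc_j(\mathbf a)\,(\mathbf e_j^\top J\mathbf b)+\s_kc'_k(\mathbf b)\,(\bar{\mathbf a}^\top J\mathbf e_k),$$
where the second sum runs over the counters $c'_k$. $\square$

**Proof of Theorem 1** Lemmas 1(b) and 2 give $d\le\log s$ for any deterministic and decomposable AC of size $s$. For the upper bound, we construct a template for any class of counter width $d$.

First we balance the vtree. Let $S$ be a set of at least two variables. Descend the given vtree toward the child holding more of $S$, until reaching a node that holds at most two thirds of $S$. This node holds at least one third of $S$. Split $S$ along its cut, and recurse on both parts. Starting from $\mathbf X$, we obtain a new vtree of depth $h=O(\log n)$.

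Consider an internal node $v$ of the new vtree. In the identity of Definition 4 for the cut used at $v$, set the variables outside $\mathbf X_v$ to zero. This expresses the interaction between the two children of $v$ as $(C_v\mathbf x)^\top G_v\mathbf x$. Here $C_v$ has $d$ counters as rows, $G_v$ is a real matrix, and both vanish outside the columns $\mathbf X_v$. Only $G_v$ depends on the member. Each pair of variables is split at exactly one node, so
$$\ln f(\mathbf x)=\beta^\top\mathbf x+\sum_v(C_v\mathbf x)^\top G_v\mathbf x.$$

Write $\mathbf x_v$ for $\mathbf x$ with its entries outside $\mathbf X_v$ set to zero. A *context* for $v$ specifies vectors $\gamma_u,\eta_u\in\{-n,\dots,n\}^d$ for each proper ancestor $u$ of $v$. For each context, we create a node $N(v,\gamma,\eta)$. Its value is $0$ unless $C_u\mathbf x_v=\eta_u$ for all proper ancestors $u$. In that case its value is
$$\exp\Big(\beta^\top\mathbf x_v+\sum_{u\text{ above }v}\gamma_u^\top G_u\mathbf x_v+\sum_{\text{internal }u\text{ at or below }v}(C_u\mathbf x)^\top G_u\mathbf x\Big).$$

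At a leaf, this is a weighted sum of at most two indicators. At an internal node, it is the sum of the products
$$N(v^l,\gamma',\eta^l)*N(v^r,\gamma',\eta^r)$$
over all choices such that $\gamma'$ extends $\gamma$ by some $\gamma_v$, $\eta_v^l+\eta_v^r=\gamma_v$, and $\eta_u^l+\eta_u^r=\eta_u$ for each proper ancestor $u$.

Indeed, a term can be non-zero only if $\eta^l$ and $\eta^r$ are the true counter values on the two children, which also forces $\gamma_v=C_v\mathbf x$. This proves both the recurrence and determinism. The root, with its empty context, computes $f$.

Delete the nodes that are identically zero; these do not depend on the member. Only the positive leaf weights depend on the member. There are at most $(2n+1)^{2dh}$ contexts per vtree node, so the size is $O(n)\cdot(2n+1)^{6dh}$. $\square$

**Proof of Theorem 2** Take $f$ and the vtree from Lemma 1(a). Fix a cut and its set $Z$, of density $\delta\ge1/s$. Let $r$ be the rank of the block $J$ of $f$ across this cut. We first bound $r$, and then find a large flat product set.

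*Step 1: $\delta^2\le(7/8)^r$.* Draw $\mathbf{ab}$ and $\mathbf{a'b'}$ independently and uniformly. Condition on the integer vectors $\mathbf a-\mathbf a'$ and $\mathbf b+\mathbf b'$. These determine
$$S=\{i\in\mathbf A:a_i=a_i'\},\qquad T=\{j\in\mathbf B:b_j\ne b_j'\}.$$
Conditionally, $\mathbf{ab}$ is uniform on a subcube with free coordinates $S\cup T$, and it determines its partner $\mathbf{a'b'}$. Let $Y$ be the set of points of this subcube such that both the point and its partner lie in $Z$.

If two points of $Y$ differ by $(\mathbf p,\mathbf q)$, their partners differ by $(\mathbf p,-\mathbf q)$. By (2), both $\mathbf p^\top J\mathbf q\le0$ and $-\mathbf p^\top J\mathbf q\le0$. So the quadratic form $\mathbf p^\top J\mathbf q$ vanishes on $Y-Y$. Apply polarization to $\mathbf y-\mathbf y_0$, $\mathbf y'-\mathbf y_0$ and their difference, for $\mathbf y,\mathbf y',\mathbf y_0\in Y$. It shows that the form vanishes on the whole span of $Y-Y$.

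Let $k$ be the rank of the submatrix $J_{S,T}$. By the singular value decomposition, the form is positive definite on a $k$-dimensional subspace of $\mathbb R^{S\cup T}$. The span of $Y-Y$ therefore has codimension at least $k$. An affine space of dimension $e$ projects injectively onto some $e$ coordinates, so it contains at most $2^e$ Boolean points. Hence $Y$ has density at most $2^{-k}$ in the subcube, and $\delta^2\le\mathbb E\,2^{-k}$.

The sets $S$ and $T$ are independent and uniform. Fix $r$ independent rows of $J$, and let $r'$ be the number of them in $S$. Given $S$, fix $r'$ independent columns of $J_{S,\mathbf B}$. Then $k$ is at least the number of these columns in $T$. Consequently
$$\mathbb E\,2^{-k}\le\mathbb E\,(3/4)^{r'}=(7/8)^r.$$
In particular, $r=O(\log s)$.

*Step 2: a flat product set.* View $Z$ as a bipartite graph between the instantiations of $\mathbf A$ and those of $\mathbf B$. Start with the set $Q$ of all $\mathbf b$ adjacent to at least a $\delta/2$ fraction of the $\mathbf a$. It has density at least $\delta/2$.

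We maintain a list $\mathbf a_0,\mathbf a_1,\dots$, initially empty, whose elements are adjacent to all of $Q$. Let $P$ be the set of $\mathbf a$ for which $J^\top\mathbf a$ lies in the affine hull of the vectors $J^\top\mathbf a_i$. Stop if $P$ has density at least $\delta/4$.

Otherwise, the neighbors outside $P$ of each $\mathbf b\in Q$ have density at least $\delta/4$. By averaging, some $\mathbf a\notin P$ is adjacent to at least a $\delta/4$ fraction of $Q$. Append it to the list, and restrict $Q$ to its neighbors.

The hull lies in a space of dimension $r$ and grows at each step, so we stop after at most $r+1$ steps. Both $P$ and $Q$ then have density at least $(\delta/4)^{r+2}$.

For $\mathbf b,\mathbf b'\in Q$, the square on $\mathbf a_0,\mathbf a_i,\mathbf b,\mathbf b'$ lies in $Z$. Hence $(\mathbf a_i-\mathbf a_0)^\top J(\mathbf b-\mathbf b')=0$. By linearity, all squares of $P\times Q$ are flat for $f$, and so for every member of the class.

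Lemma 2 now gives at most $2(r+2)\log(4s)=O(\log^2s)$ counters that separate the cut for all members. The construction in Theorem 1 gives the template. $\square$

From here through Theorem 5, instantiations are added modulo $2$. The *sides* of a square are $\mathbf p=(\mathbf a+\mathbf a',0)$ and $\mathbf q=(0,\mathbf b+\mathbf b')$. A form $\phi$ *detects* the square if $\phi(\mathbf p)=\phi(\mathbf q)=1$. With $\mathbf x=\mathbf{ab}$, expansion (1) gives
$$\Delta_f=4\sum_{\phi\text{ detects the square}}\theta_\phi(-1)^{\phi(\mathbf x)}.\tag{3}$$

**Lemma 3** *Let $\Omega$ be a subspace, $\mathcal S$ a set of forms, and $(\mathbf A,\mathbf B)$ a cut. Let $Z\subseteq\Omega$ be such that $\mathbf{ab},\mathbf{a'b'}\in Z$ implies $\mathbf{ab'}\in\Omega$, and no form in $\mathcal S$ detects a square contained in $Z$. Then $|Z|\le(3/4)^{c(\mathbf A)/2}|\Omega|$.*

**Proof** Let $\Omega_A$ and $\Omega_B$ be the subspaces of $\Omega$ supported on $\mathbf A$ and on $\mathbf B$. Their annihilators are $\langle\mathbf B\rangle$ and $\langle\mathbf A\rangle$, respectively. So $\Omega_A\oplus\Omega_B$ has codimension $e=\dim(\langle\mathbf A\rangle\cap\langle\mathbf B\rangle)$ in $\Omega$. By the first assumption, $Z$ lies in one coset $\mathbf z+(\Omega_A\oplus\Omega_B)$.

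For $\mathcal T\subseteq\mathcal S$, let $r_A(\mathcal T)$ and $r_B(\mathcal T)$ be the ranks of the restrictions of $\mathcal T$ to $\Omega_A$ and $\Omega_B$. Then $\dim\langle\mathbf A\cup\mathcal T\rangle=\dim\langle\mathbf A\rangle+r_B(\mathcal T)$, and symmetrically for $\mathbf B$. Since the variables span all forms,
$$\rho(\mathbf A\cup\mathcal T)=e+r_B(\mathcal T)+r_A(\mathcal S\setminus\mathcal T).$$

The matroid intersection theorem [Edmonds, 1970] states that the minimum of $r_B(\mathcal T)+r_A(\mathcal S\setminus\mathcal T)$ equals the largest size of a set that is independent for both rank functions. Hence there are $\mu=c(\mathbf A)-e$ forms $\phi_1,\dots,\phi_\mu\in\mathcal S$ that are linearly independent on $\Omega_A$ and also on $\Omega_B$.

For $\mathbf p\in\Omega_A$, let $N(\mathbf p)=\{\mathbf q\in\Omega_B:\mathbf z+\mathbf p+\mathbf q\in Z\}$. By the second assumption, each $\phi_j$ with $\phi_j(\mathbf p+\mathbf p')=1$ is constant on $N(\mathbf p)\cap N(\mathbf p')$. If there are $k$ such indices, this intersection has density at most $2^{-k}$ in $\Omega_B$.

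For independent uniform $\mathbf p,\mathbf p'$, the number $k$ is binomial with parameters $\mu$ and $1/2$. By Cauchy–Schwarz, the density $\delta$ of $Z$ in its coset satisfies
$$\delta^2\le\mathbb E_{\mathbf p,\mathbf p'}\frac{|N(\mathbf p)\cap N(\mathbf p')|}{|\Omega_B|}\le(3/4)^\mu.$$
Thus $|Z|/|\Omega|\le2^{-e}(3/4)^{\mu/2}\le(3/4)^{c(\mathbf A)/2}$. $\square$

**Proof of Theorem 3**

*Lower bound.* Suppose that a square is flat for all members. By flip invariance, so are all its translates by elements of $\Omega$. For each member, the right side of (3) then vanishes at every $\mathbf x\in\Omega$. By uniqueness of Fourier expansions, no feature detects the square.

The sets of Lemma 1(a) therefore satisfy Lemma 3. Some cut of that vtree has $c(\mathbf A)\ge w$, so $1/s\le(3/4)^{w/2}$.

*Placing the features.* Fix a vtree with $c(\mathbf X_v)\le w$ for all $v$. The function $\rho$ is symmetric and submodular, since
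$$\rho(Y)=\dim\langle Y\rangle+\dim\langle E\setminus Y\rangle-\dim\Omega.$$
Call $Y$ *optimal for* $\mathbf A$ if $Y\cap\mathbf X=\mathbf A$ and $\rho(Y)=c(\mathbf A)$.

Suppose that $\mathbf A\subseteq\mathbf A'$, that $Y$ is an optimal set of least cardinality for $\mathbf A$, and that $Y'$ is optimal for $\mathbf A'$. Then $\rho(Y\cup Y')\ge\rho(Y')$. Submodularity gives $\rho(Y\cap Y')\le\rho(Y)$, and minimality gives $Y\subseteq Y'$.

Let $Y_v$ be an optimal set of least cardinality for $\mathbf X_v$, except that $Y_v=E$ at the root. The previous observation gives $Y_{v^l},Y_{v^r}\subseteq Y_v$. It also gives $Y_{v^l}\subseteq E\setminus Y_{v^r}$, because the latter set is optimal for $\mathbf X\setminus\mathbf X_{v^r}$. Each feature thus belongs to a unique lowest set $Y_v$, and we *place* it at $v$.

*States.* Let $I_v=\langle Y_v\rangle\cap\langle E\setminus Y_v\rangle$, which has dimension at most $w$. The *state* of $\mathbf x\in\Omega$ at $v$ records the values of the forms in $I_v$. Its *configuration* at an internal node $v$ consists of its states at $v,v^l,v^r$. At a leaf, it consists of the state and the value of the variable.

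The configuration at $v$ determines every feature $\phi$ placed at $v$. For internal $v$, write $\phi=\phi_l+\phi_r+\phi_o$, with the terms spanned by $\mathbf X_{v^l}$, $\mathbf X_{v^r}$ and $\mathbf X\setminus\mathbf X_v$, respectively. Then $\phi_l\in\langle Y_{v^l}\rangle$, and also $\phi_l=\phi+\phi_r+\phi_o\in\langle E\setminus Y_{v^l}\rangle$. So $\phi_l\in I_{v^l}$. Likewise, $\phi_r\in I_{v^r}$ and $\phi_o\in I_v$. At a leaf $X_i$, the same reasoning gives $\phi=\epsilon X_i+\phi_o$ with $\epsilon\in\mathbb F_2$ and $\phi_o\in I_v$.

*Gluing.* Suppose that $\mathbf x,\mathbf y\in\Omega$ have the same state at $v$. Two linear maps that agree on the intersection of their domains extend to the sum of the domains. Hence some $\mathbf z\in\Omega$ agrees with $\mathbf x$ on $\langle Y_v\rangle$ and with $\mathbf y$ on $\langle E\setminus Y_v\rangle$.

We have $I_u\subseteq\langle Y_v\rangle$ for $u$ at or below $v$, and $I_u\subseteq\langle E\setminus Y_v\rangle$ for $u$ not strictly below $v$. So $\mathbf z$ has the configurations of $\mathbf x$ at and below $v$, and those of $\mathbf y$ elsewhere.

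Now choose a realizable configuration at each vtree node, with agreement on shared states. By induction on the vtree, one element of $\Omega$ realizes them all: take an element realizing the configuration at a node, and glue in the elements for its two subtrees. This element is unique, since the leaf configurations specify every variable.

*The circuit.* Create a $+$-node $N(v,\sigma)$ for each vtree node $v$ and state $\sigma$. It has one child for each realizable configuration whose state at $v$ is $\sigma$. The child is $\omega*(N(v^l,\sigma_l)*N(v^r,\sigma_r))$ at an internal node, and $\omega*\lambda_x$ at a leaf. The parameter is
$$\omega=\exp\sum_{\phi\text{ placed at }v}\theta_\phi(-1)^\phi,$$
evaluated on that configuration. The root has only one state.

By gluing, each $\mathbf x\in\Omega$ has exactly one parse tree, and other instantiations have none. The weight of this tree is proportional to $f(\mathbf x)$ by (1).

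If a node $N(v,\sigma)$ had two non-zero inputs, we could complete both using the outside part of one parse tree with state $\sigma$ at $v$. This would give two parse trees for one instantiation. So the circuit is deterministic.

The circuit is structured and has size $O(n8^w)$. Finally, $8<(4/3)^{15/2}$, so $8^w\le s^{15}$. $\square$

**Proof of Theorem 4** Let $G$ be the interaction graph. For each edge $ij$, some member has a non-zero mixed difference of $\ln f$ in $X_i,X_j$, under some instantiation of the other variables. Conditioning on this instantiation gives a member $g_{ij}$ that depends only on $X_i,X_j$ and is invertible as a $2\times2$ matrix.

Let $\mathcal S=\{X_i+X_j:ij\in G\}$. If $X_i+X_j$ detects a square, then one side flips $X_i$ and the other flips $X_j$, so the square is not flat for $g_{ij}$. Lemmas 1(a) and 3 therefore show that $\mathcal S$ has parity width $w\le2\log_{4/3}s$.

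The edges of a matching across a cut give forms that are independent on both sides. By the proof of Lemma 3, $c(\mathbf A)$ is at least the size of any such matching. A graph with a vtree whose cuts have no matching larger than $w$ has treewidth at most $3w$ [Vatshelle, 2012]. Hence $G$ has treewidth $t\le3w\le15\log s$.

Every member factorizes over the cliques of $G$, by its multilinear expansion. Theorem 6 of Shen et al. [2016] then gives PSDDs of size $O(n)\cdot2^{O(t)}$, on a vtree built from a jointree of $G$. This size is $s^{O(1)}$, as $s\ge n$.

Now assume closure under summing-out, and let $ij$ and $jk$ be distinct edges. The member $\sum_{X_j}g_{ij}g_{jk}$ is a product of two invertible matrices, so $ik$ is an edge. Every component of $G$ is therefore a clique, and has at most $t+1$ vertices. $\square$

**Proof of Theorem 5** The function $c$ is symmetric, with $c(\emptyset)=0$ and $c(\{X_i\})\le1$. It is submodular, as one sees by taking unions and intersections of optimal sets. Its values, and optimal sets of least cardinality, can be computed in polytime by minimizing the submodular function $(|E|+1)\rho(Y)+|Y|$ subject to $Y\cap\mathbf X=\mathbf A$ [Grötschel et al., 1981].

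For an integer-valued function with these properties and a given $k$, the algorithm of Oum and Seymour [2006] either certifies width greater than $k$ or returns a branch decomposition of width at most $3k+1$. It uses $2^{O(k)}\mathrm{poly}(n)$ time and function evaluations. Try $k=1,2,\dots$, and root the first decomposition returned at any edge.

Apply the construction of Theorem 3 to this vtree. The realizable configurations at each node form the image of a linear map of rank $O(w+1)$, so they can be listed in the stated time.

For the lower bound, consider a square detected by some form in $\mathcal S$. By (3), it is flat only for $\theta$ in a hyperplane. Outside these finitely many hyperplanes, the sets of Lemma 1(b) satisfy Lemma 3, which gives the bound. $\square$

**Proof of Theorem 6** In a structured AC, every parse tree contains a node of scope $\mathbf X_v$. Grouping parse trees by their topmost such node writes the factor as a sum of rank-one matrices across the cut of $v$. The size is therefore at least the rank across this cut.

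For (a) and (b), arrange $m^2$ variables in a grid. An *active edge* contributes $2$ if its endpoints agree and $1$ otherwise. Every vtree has a cut with between one third and two thirds of the grid on each side. One of two cases holds:

1. At least $m/3$ rows are split by the cut.
2. Each side of the cut contains a whole row.

Indeed, if one side contains no whole row, its at least $m^2/3$ grid variables all lie in split rows. A path of active edges that is split by the cut has rank at least $2$, as one sees by fixing all variables except the ends of a crossing edge. Ranks multiply over disjoint paths.

(a) Add a selector variable. If it is $0$, activate the edges between consecutive variables of each row. If it is $1$, do so for the columns. Each power of this network has a deterministic and decomposable AC of size $O(n)$, which branches on the selector and reads the paths in order.

In case 1, selector value $0$ gives rank at least $2^{m/3}$. In case 2, every column is split, so selector value $1$ gives rank at least $2^m$.

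(b) Let $m$ be a power of two, and add $2\log m$ selector variables. A *ladder* consists of the $m$ edges joining corresponding positions of two rows. Take all positive factors that, under each selector value, are pairwise networks on the row paths and at most one ladder. This set is closed under flips and conditioning.

Under a fixed selector value, a product of $k$ members has at most $k$ ladders, so each connected component has at most $k+1$ rows. Read each component column by column, remembering the latest value in each of its rows. This gives a deterministic and decomposable AC of size $O(m^22^k)$ per selector value, and $O(n^22^k)$ in total.

Consider the member that reads the selector as a pair $(i,j)$ and activates all row paths, together with the ladder between rows $i$ and $j$ when $i\ne j$. In case 1, a selector with $i=j$ gives rank at least $2^{m/3}$. In case 2, select two whole rows on opposite sides and fix all other variables. Up to positive row and column scaling, the resulting matrix is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)^{\otimes m}$, of rank $2^m$.

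(c) Let $p_1,\dots,p_n$ be distinct primes, and put
$$f(\mathbf x)=\Big(\prod_ip_i^{x_i}\Big)^{x_1+\dots+x_n}.$$
This is a pairwise network with $J_{ij}=\ln(p_ip_j)$. A circuit for $f^t$ sums over the total $k$, verifies it with a running count, and gives weight $p_i^{tk}$ to $X_i=1$. It is a template of size $O(n^3)$ on a right-linear vtree.

For the lower bound, we count conditional distributions as in the proof of Theorem 5 of Shen et al. [2016]. Let $X_j$ be the rightmost leaf of the vtree. In a PSDD, the other variables select one prime at each or-gate along the rightmost path. They thereby select the terminal node that gives the conditional distribution of $X_j$.

The conditional odds of $X_j=1$ are $p_j\prod_{i\ne j}(p_ip_j)^{x_i}$. By unique factorization, these odds take $2^{n-1}$ distinct values, and each requires its own terminal node. $\square$
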